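# Faster Pathwise Estimation of Probability Sensitivities at Almost Every Parameter Value When Sample Paths Cross Transversally

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong and Liu (2010) estimate the derivative of a probability from simulation outputs and their pathwise derivatives, without input densities, and prove a central limit theorem with rate $n^{-2/5}$. We improve this rate for models in which the difference of two conditionally independent sample paths is smooth in the parameters and the two paths are rarely close to tangent. Let $\kappa>0$ measure this rarity, let the model admit $s\ge0$ integrations by parts, and put $\alpha=s+\kappa/2$. A kernel estimator that uses the same observations has root mean square error $O(n^{-\alpha/(2\alpha+1)})$, integrated over parameter values and thresholds. This order is minimax for independent replications. At a logarithmic cost, a central limit theorem with mean zero holds at almost every point with positive asymptotic variance. For steady-state simulations, the error bound holds under absolute regularity and fourth-moment conditions, and the limit theorem holds if also $\alpha>1$ and outputs have no ties. For a portfolio of $d\ge2$ losses with a bounded joint density and more than two moments, the rate is $n^{-(d-1)/(2d)}$, with no smoothness of the density.

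*Subject classifications:* simulation: gradient estimation, output analysis; statistics: kernel estimation, minimax rates.

## 1. Introduction

Risk limits and service targets are often stated in terms of a probability $p_y(\theta)=\Pr\{L(\theta)\le y\}$, where $L(\theta)$ is a loss or a delay and $\theta$ is a vector of parameters. To adjust the parameters, one needs the derivatives of this probability. It is convenient to estimate them from quantities that a simulation already reports.

Hong and Liu (2010) do so by averaging the pathwise derivatives of those outputs that fall near $y$. Their main results, Theorems 3 and 5, are central limit theorems for terminating and steady-state simulations. In effect they require two derivatives of the sensitivity with respect to $y$, and the best rate is $n^{-2/5}$. Liu and Hong (2009, 2011) study related estimators for quantiles and option prices. With $s$ derivatives, higher-order kernels give $n^{-s/(2s+1)}$, which is minimax at a prescribed point (Stone 1980).

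Faster methods use more information. Conditional Monte Carlo (Fu et al. 2009), generalized likelihood ratios (Peng et al. 2018), and boundary corrections (Lakshtanov 2026) can reach $n^{-1/2}$, and conditioning combined with quasi-Monte Carlo can do better (L'Ecuyer et al. 2022). These methods use the input distribution. Local U-statistics (Frees 1994, Giné and Mason 2007) instead recombine independent inputs. We keep to the setting in which only outputs and pathwise derivatives are used.

In this paper, we show that the pointwise minimax rate is too pessimistic at almost every parameter value when sample paths cross transversally. Paths that meet with different slopes separate as $\theta$ moves, so they cannot sustain a fine irregularity in the output distribution. If near-tangency at scale $t$ has probability $O(t^{1+\kappa})$, the rate $n^{-s/(2s+1)}$ improves to
$$n^{-(2s+\kappa)/(4s+2\kappa+2)}.$$
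For $s=2$, every $\kappa>0$ improves on $n^{-2/5}$, and a single parameter can give $n^{-5/12}$. For $\kappa>4$, the rate is better than $n^{-2/5}$ even with $s=0$. The transversality assumption is additional to those of Hong and Liu, and our conclusions hold on average or almost everywhere. Remark 2 shows that the latter restriction is unavoidable.

The smoothing effect itself is familiar in analysis. It occurs for Radon transforms (Hörmander 1971, Natterer 1986), for projections of measures (Kaufman 1968, Peres and Schlag 2000), and in velocity averaging (Golse et al. 1988, DiPerna and Lions 1989). Our bias bound adapts the energy method of Kaufman and of Peres and Schlag, with a probability bound in place of deterministic transversality. Our contribution lies in the resulting rates and limit theorems for sensitivity estimation, the matching lower bounds, and a bandwidth rule that controls the bias through observed gradients.

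We give the assumptions and the bias bound in §2. Terminating and steady-state simulations are treated in §§3 and 4. We prove optimality in §5 and select the bandwidth in §6. Examples are in §7 and conclusions in §8. The proofs for §2 are in the appendix.

## 2. Background

### 2.1. Tangency and the Bias of Kernel Estimators

Let $\Theta\subset\mathbb R^d$ be a bounded open box and $\Theta_0\subset\Theta$ a closed box. The output $L(\theta)$ is a measurable function of $\theta$ and of inputs in a standard Borel space. We estimate $p_y'(\theta)=\partial p_y(\theta)/\partial\theta_1$ for $\theta\in\Theta_0$. The letters $C$ and $c$ denote positive constants that may change between occurrences.

**Assumption 1.** *There are $\gamma\in(0,2]$ and a random variable $\mathcal K$ with $\mathrm E\mathcal K^{2+\gamma}<\infty$ such that $|L(\theta)-L(\theta')|\le\mathcal K|\theta-\theta'|$ on $\Theta$.*

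Let $D(\theta)=\partial L(\theta)/\partial\theta_1$ where this derivative exists, and $D(\theta)=0$ elsewhere. We often omit the argument $\theta$.

For a scalar or vector function $u$ of class $\mathcal C^m$, let $\|u\|_m=\max_{|j|\le m}\sup_\Theta|\partial^ju|$. If $\Delta$ is the difference of two sample paths, define
$$\tau(\theta)=|\Delta(\theta)|+\frac{|\nabla\Delta(\theta)|^2}{\|\nabla\Delta\|_m},$$
with $0/0=0$. This quantity is small when the two paths are nearly tangent at $\theta$. For affine $\Delta$, it equals $|\Delta(\theta)|+|\nabla\Delta|$.

**Assumption 2.** *There are an integer $s\ge0$, a number $\kappa>0$, an integer $m>\kappa+2$, a constant $A$, a probability law $\mathrm P^*$ for the inputs, a random element $Z$, and random vector functions $a(\theta)$ and $H(\theta)$ with the following properties.*

*(i) The function $a$ depends only on $(\theta,Z)$, and $|a|\le1$. For almost every $\theta$ and all real $\xi$,*
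$$(i\xi)^s\,\mathrm E[De^{i\xi L}]=\mathrm E^*[a\cdot H\,e^{i\xi L}].\tag{1}$$

*(ii) Under $\mathrm P^*$, let $(L,H)$ and $(\tilde L,\tilde H)$ be conditionally i.i.d. given $Z$, and let $\Delta=L-\tilde L$. Then $H$ and $\nabla\Delta$ are of class $\mathcal C^m$ with finite norms. With $B=\|H\|_m$ and $\tilde B=\|\tilde H\|_m$, we have $\mathrm E^*[B\tilde B]\le A$ and*
$$\int_\Theta\mathrm E^*\big[B\tilde B\,1_{\{\tau(\theta)\le t\}}\big]\,d\theta\le At^{1+\kappa}\qquad\text{for all }t>0.\tag{2}$$

In the basic case, $s=0$, $\mathrm P^*=\mathrm P$, $Z$ is constant, $a=1$, and $H=D$. Equation (1) is then trivial, and (2) says that independent paths are rarely close to tangent. Conditioning on $Z$ allows paths with kinks, because only their differences must be smooth. A positive $s$ records smoothness of an input density. The estimator does not use $\mathrm P^*$, $Z$, $a$, or $H$.

Fix a continuous kernel $K$, supported in $[-1,1]$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j<m+s$. Put
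$$\alpha=s+\frac\kappa2,\qquad \psi_\delta(t)=\frac1t\min\Big\{1,\frac\delta t\Big\}^{m-2},$$
and define the bias
$$b_\delta(y,\theta)=-\frac1\delta\,\mathrm E\Big[D\,K\Big(\frac{y-L}\delta\Big)\Big]-p_y'(\theta).$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\delta\le1$.*

*(a) The sensitivity $p_y'(\theta)$ exists for almost every $(y,\theta)\in\mathbb R\times\Theta_0$, and*
$$\int_{\Theta_0}\!\int_{\mathbb R}b_\delta^2\,dy\,d\theta\le C\delta^{2s}\int_\Theta\mathrm E^*[B\tilde B\,\psi_\delta(\tau)]\,d\theta\le C\delta^{2\alpha}.\tag{3}$$

*(b) If $\kappa>1$, then for every $y$ the sensitivity exists for almost every $\theta\in\Theta_0$, and $\int_{\Theta_0}b_\delta(y,\theta)^2\,d\theta\le C\delta^{2\alpha-1}$.*

### 2.2. Sufficient Conditions for Assumption 2

The first condition allows an arbitrary Lipschitz term, such as a waiting time.

**Lemma 1.** *Let $L(\theta)=G(\theta,Z)+X_0+\theta\cdot X$, where $X=(X_1,\dots,X_d)$, the function $G$ is Lipschitz in $\theta$ with constant $\mathcal K_G(Z)$, and $\mathrm E[\mathcal K_G^2+X_1^2]<\infty$. Let $\mathrm P^*$ be a law with $d\mathrm P/d\mathrm P^*$ bounded, possibly $\mathrm P$ itself. Suppose that, under $\mathrm P^*$, the conditional law of $(X_0,X)$ given $Z$ assigns mass at most $Ct^{1+\kappa}$ to every ball of radius $t$, where $\kappa>0$. Then Assumption 2 holds with $s=0$ and this $\kappa$.*

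In particular, if $r\ge2$ coordinates of $(X_0,X)$ have a uniformly bounded conditional density, we may take $\kappa=r-1$.

The second condition makes no reference to the inputs.

**Lemma 2.** *Suppose that $\nabla L$ is of class $\mathcal C^m$ for some $m\ge d/2+2$, and that $\|\nabla L\|_m$ has moments of all orders. If $(L(\theta),\nabla L(\theta))$ has a density bounded uniformly in $\theta$, then Assumption 2 holds with $s=0$ and every $\kappa\in(0,d/2)$.*

The third condition includes input smoothness. It is the classical setting of generalized Radon transforms.

**Lemma 3.** *Let $L(\theta)=\ell(\theta,X)$, where $\ell$ is infinitely differentiable and $X\in\mathbb R^N$ has a compactly supported density $q$ with weak derivatives of orders $0,\dots,s$ in $L^2$. Suppose that, at $\theta=\theta^\circ$ and on the support of $q$, the Jacobian of $x\mapsto(\ell,\nabla_\theta\ell)$ has rank at least $r\ge2$. If $s\ge1$, suppose also that $\nabla_x\ell\ne0$ there. Then Assumption 2 holds with this $s$ and $\kappa=r-1$ when $\Theta$ is a small enough box around $\theta^\circ$.*

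## 3. Estimation via Terminating Simulations

Let $(L_i,D_i)$, $i=1,\dots,n$, be i.i.d. observations at the parameter value $\theta$. For a bandwidth $\delta=\delta_n$, define
$$Y_i=D_iK\Big(\frac{y-L_i}\delta\Big),\qquad \hat M_n=-\frac1{n\delta}\sum_{i=1}^nY_i,\qquad \hat V_n^2=\frac1{n\delta}\sum_{i=1}^nY_i^2.$$
Thus $\hat M_n$ is the estimator of Hong and Liu with $K$ in place of the uniform kernel. Its bias is $b_\delta$.

### 3.1. Mean Square Error of $\hat M_n$

By Fubini's theorem,
$$\int_{\mathbb R}\operatorname{Var}(\hat M_n)\,dy\le\frac{\mathrm E\mathcal K^2}{n\delta}\int K^2.$$

For a prescribed threshold we add the following condition.

**(V)** On each line parallel to the $\theta_1$-axis, $D$ agrees almost everywhere with a function of total variation at most $2\mathcal K$.

Convex paths satisfy (V). Let $\Psi(x)=\max\{-\delta,\min\{\delta,x-y\}\}$. Under (V), integration by parts gives
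$$\int D^21_{\{|L-y|<\delta\}}\,d\theta_1=\int D\,d\Psi(L)\le4\mathcal K\delta.$$
Hence $\int_{\Theta_0}\operatorname{Var}(\hat M_n)\,d\theta\le C/(n\delta)$ for every $y$. Adding the squared bias from Theorem 1 proves the next result.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) If $\delta_n\asymp n^{-1/(2\alpha+1)}$, then*
$$\int_{\Theta_0}\!\int_{\mathbb R}\mathrm E\big[(\hat M_n-p_y'(\theta))^2\big]\,dy\,d\theta\le Cn^{-2\alpha/(2\alpha+1)}.\tag{4}$$

*(b) If $\kappa>1$, (V) holds, and $\delta_n\asymp n^{-1/(2\alpha)}$, then for every $y$,*
$$\int_{\Theta_0}\mathrm E\big[(\hat M_n-p_y'(\theta))^2\big]\,d\theta\le Cn^{-(2\alpha-1)/(2\alpha)}.\tag{5}$$

These bounds improve on the order $n^{-4/5}$ when $\alpha>2$ and $\alpha>5/2$, respectively.

### 3.2. Central Limit Theorem for $\hat M_n$

Let $h_r(t)=\mathrm E[|D|^r1_{\{L\le t\}}]$. Call $(y,\theta)\in\mathbb R\times\Theta_0$ *regular* if $h_2$ and $h_{2+\gamma}$ are differentiable at $y$ and $h_2'(y)>0$. These are the variance conditions of Hong and Liu. Because monotone functions are differentiable almost everywhere, almost every point with $h_2'(y)>0$ is regular.

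Fix a regular point, put $\sigma^2=h_2'(y)\int K^2$, and let $\delta\to0$ and $n\delta\to\infty$. The measures with distribution functions $u\mapsto[h_2(y+\delta u)-h_2(y)]/\delta$ converge vaguely to $h_2'(y)\,du$. Therefore $\mathrm EY_1^2=\delta(\sigma^2+o(1))$. Similarly, $\mathrm E|Y_1|^{2+\gamma}=O(\delta)$. Continuity of $h_2$ at $y$ forces $D=0$ almost surely on $\{L=y\}$, so
$$(\mathrm E|Y_1|)^2\le\mathrm EY_1^2\,\Pr\{0<|L-y|\le\delta\}=o(\delta).$$
The Lyapunov ratio of $\sum_iY_i$ is thus $O((n\delta)^{-\gamma/2})$.

For independent centered variables and $1\le r\le2$, the inequality of von Bahr and Esseen (1965) states that $\mathrm E|\sum U_i|^r\le2\sum\mathrm E|U_i|^r$. It gives $\mathrm E|\hat V_n^2-\mathrm E\hat V_n^2|^{1+\gamma/2}=O((n\delta)^{-\gamma/2})$. We conclude that
$$\sqrt{n\delta}\,(\hat M_n-\mathrm E\hat M_n)\Rightarrow\sigma N(0,1),\qquad \hat V_n^2\to\sigma^2\ \text{in probability}.\tag{6}$$

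It remains to remove the bias. By (3), the series $\sum_{j\ge1}j^{-2}2^{2\alpha j}b_{2^{-j}}^2$ is integrable and hence finite almost everywhere. Along powers of 2, therefore,
$$b_\delta(y,\theta)=o\big(\delta^\alpha\log(1/\delta)\big)\quad\text{for almost every }(y,\theta).\tag{7}$$
If $\kappa>1$, Theorem 1(b) gives the same conclusion with exponent $\alpha-1/2$, for every $y$ and almost every $\theta$. Combining these bounds with (6), we obtain a limit theorem for
$$T_n=\frac{\sqrt{n\delta_n}\,[\hat M_n-p_y'(\theta)]}{\hat V_n}.$$

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\delta_n$ be powers of 2 with $\delta_n\to0$ and $n\delta_n\to\infty$.*

*(a) If $n\delta_n^{2\alpha+1}\log^2(1/\delta_n)$ is bounded, then $T_n\Rightarrow N(0,1)$ at almost every regular point.*

*(b) If $\kappa>1$ and $n\delta_n^{2\alpha}\log^2(1/\delta_n)$ is bounded, then for every $y$, we have $T_n\Rightarrow N(0,1)$ for almost every $\theta$ such that $(y,\theta)$ is regular.*

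At these points, the usual normal confidence interval based on $\hat V_n$ is asymptotically valid. In case (a), the choice $\delta_n\asymp(n\log^2n)^{-1/(2\alpha+1)}$ gives a length of order $n^{-\alpha/(2\alpha+1)}(\log n)^{1/(2\alpha+1)}$.

## 4. Estimation via Steady-State Simulations

Now let $L_i(\cdot)$ be a stationary sequence of paths, each distributed as $L(\cdot)$, and write $U_i=(L_i,D_i)$. The bias is unchanged. Let $\beta(k)$ be the supremum over $\theta\in\Theta_0$ of the total variation distance between the joint law of $(U_i)_{i\le0}$ and $(U_i)_{i\ge k}$ and the product of their laws.

**Assumption 3.** *The coefficients satisfy $\sum_{k\ge1}\sqrt{\beta(k)}<\infty$.*

At each $\theta$, this coefficient is at most the $\phi$-mixing coefficient used by Hong and Liu. The distinction matters for queues, as §7.2 shows.

We use a covariance bound of Viennet (1997), whose proof is short. Consider the variation measure of the difference between the law of $(U_0,U_k)$ and the product law. The average of its two marginals has a density $w_k$ with respect to the law of $U_0$, with $0\le w_k\le2$ and $\mathrm Ew_k\le2\beta(k)$. The inequality $|f(u)f(u')|\le[f(u)^2+f(u')^2]/2$ then gives
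$$|\operatorname{Cov}(f(U_0),f(U_k))|\le\mathrm E[w_kf^2].$$
With $w=1+2\sum_{k\ge1}w_k$, it follows that for every finite index set $I$,
$$\operatorname{Var}\Big(\sum_{i\in I}f(U_i)\Big)\le|I|\,\mathrm E[wf^2].\tag{8}$$

**Theorem 4.** *Let Assumptions 1 to 3 hold with $\gamma=2$.*

*(a) If $\delta_n\asymp n^{-1/(2\alpha+1)}$, then (4) holds.*

*(b) Suppose also that $\Pr\{L_0(\theta)=L_k(\theta)\}=0$ for all $k\ge1$ and almost every $\theta$. Let $\delta_n$ satisfy the conditions of Theorem 3(a) and $\liminf n\delta_n^3>0$, which is possible when $\alpha>1$. Then $T_n\Rightarrow N(0,1)$ for almost every $\theta\in\Theta_0$ and almost every $y$ with $h_2'(y)>0$.*

*Proof.* By the Cauchy–Schwarz inequality, $\mathrm E[w_kD^2]\le2\sqrt{\beta(k)\,\mathrm E\mathcal K^4}$. Thus $\mathrm E[w(1+D^2)]$ is bounded uniformly in $\theta$. By (8), $\int\operatorname{Var}(\hat M_n)\,dy\le C/(n\delta)$, and (a) follows from Theorem 1.

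For (b), by (7) it suffices to prove (6). Fix $\theta$. For an integrable random variable $J\ge0$, let $\lambda_J(y)$ be the derivative of $\mathrm E[J1_{\{L_0\le y\}}]$. It exists almost everywhere, and $\int\lambda_J\le\mathrm EJ$. Hence
$$J_j\downarrow0\quad\text{implies}\quad\lambda_{J_j}(y)\downarrow0\ \text{for almost every }y.\tag{9}$$
We use these facts for countably many variables and take a regular $y$ outside all the exceptional sets.

For an integer $M$, let $Y_i^M=Y_i1_{\{|D_i|\le M\}}$. As in §3.2, $\operatorname{Var}(Y_0^M)/\delta$ has a limit $\sigma_M^2$. By (9), $\sigma_M^2\to\sigma^2$ as $M\to\infty$.

For fixed $k\ge1$ and $2\delta\le1/j$,
$$\mathrm E|Y_0^MY_k^M|\le CM^2\Pr\{|L_0-L_k|\le1/j,\ |L_0-y|\le\delta\}.$$
Because there are no ties, (9) shows that $\operatorname{Cov}(Y_0^M,Y_k^M)=o(\delta)$. Also,
$$\limsup_{\delta\to0}\frac1\delta\sum_{k>j}|\operatorname{Cov}(Y_0^M,Y_k^M)|\le CM^2\lambda_{J_j}(y),\qquad J_j=\sum_{k>j}w_k,$$
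and the right side tends to zero by (9). Consequently, uniformly over finite sets $I$,
$$\operatorname{Var}\Big(\sum_{i\in I}Y_i^M\Big)=|I|\,\delta\,(\sigma_M^2+o(1)).\tag{10}$$

Assumption 3 and monotonicity imply $k^2\beta(k)\to0$. Divide the observations into alternating blocks of lengths $l=\lceil\varepsilon_nn^{1/3}\rceil$ and $l'=\lceil\varepsilon_n^2n^{1/3}\rceil$. If $\varepsilon_n\to0$ slowly enough, then $(n/l)\beta(l')\to0$.

The short blocks and the final incomplete block contain $o(n)$ indices, so they are negligible by (10). By induction on the number of blocks, the joint law of the long blocks is within total variation $(n/l)\beta(l')$ of the product law. Each long block sum is bounded by $CMl=o(\sqrt{n\delta})$. Lindeberg's theorem and (10) now give
$$(n\delta)^{-1/2}\sum_{i=1}^n(Y_i^M-\mathrm EY_i^M)\Rightarrow\sigma_MN(0,1).$$
By (8), the normalized sum of the variables $Y_i-Y_i^M$ has limiting variance at most $C\lambda_J(y)$, where $J=wD^21_{\{|D|>M\}}$. Letting $M\to\infty$ proves the first part of (6).

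Finally, $(n\delta)^{-1}\sum_i(Y_i^M)^2$ has mean tending to $\sigma_M^2$ and, by (8), variance $O(1/(n\delta))$. The rest of $\hat V_n^2$ is nonnegative and has mean tending to $\sigma^2-\sigma_M^2$. Letting $M\to\infty$ proves the second part. ∎

**Remark 1.** A prescribed threshold can be treated under $\phi$-mixing. Utev (1990) proves that a centered triangular array is asymptotically normal if its $\phi$-mixing coefficients tend to zero uniformly and Lindeberg's condition holds relative to the variance of the row sum. At a regular point with $\liminf n\delta_n\operatorname{Var}(\hat M_n)>0$, the moment bounds of §3.2 verify this condition. At such points, Theorem 3(b) therefore holds for $\phi$-mixing output, with $[\hat M_n-p_y'(\theta)]/\operatorname{Var}(\hat M_n)^{1/2}$ in place of $T_n$.

## 5. Optimality of the Rate of Convergence

We now let an estimator observe $n$ independent complete paths $L_i(\cdot)$, without knowing their law. This includes finite differences with common random numbers and pathwise derivatives of every order.

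**Theorem 5.** *Let $\Theta_0=[-1,1]^d$, let $s\ge0$ be an integer, and let $0<\kappa\le d$.*

*(a) There is a class of affine models, satisfying Assumptions 1 and 2 with common constants, over which the worst-case risk on the left of (4) is at least $cn^{-2\alpha/(2\alpha+1)}$ for every such estimator and all large $n$.*

*(b) If $\kappa>1$, then for each $y$ there is such a class over which the worst-case risk on the left of (5) is at least $cn^{-(2\alpha-1)/(2\alpha)}$.*

The proof uses independent random signs, as in Assouad (1983). For $\kappa=d$, the exponent in (a) agrees with that for density estimation in a negative Sobolev norm (Liang 2021).

*Proof.* (a) Let $\nu$ be a probability measure on $[1/(4d),1/(2d)]^d$ under which balls of radius $t\le1$ centered in the support have mass of order $t^\kappa$. A product of self-similar Cantor measures serves when $\kappa<d$, and the uniform law serves when $\kappa=d$.

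Let $q_0$ be a smooth density supported in $(-1,1)$, with $q_0\ge2c_0>0$ on $[0,1/2]$. Let $\zeta\ne0$ be smooth and supported in $(0,1)$, with $|\zeta|\le1$ and $\int\zeta=0$. Choose $c_1>0$ so that translating $\zeta$ by at most $c_1\sqrt d$ changes it in $L^2$ by at most half its norm.

Put $R=n^{1/(2s+\kappa+1)}$ and $\varepsilon=c_0R^{-s}$. Take a maximal family of disjoint balls $S_l$ of radius $c_1/R$ centered in the support of $\nu$. Their number is of order $R^\kappa$. For signs $\omega_{jl}$ with $0\le j<\lfloor R/2\rfloor$, let $(X_0,X)$ have density
$$q_\omega(x_0,x)=q_0(x_0)+\varepsilon\sum_{j,l}\omega_{jl}\,\zeta(Rx_0-j)\,1_{S_l}(x)$$
with respect to $dx_0\,\nu(dx)$. Set $L(\theta)=X_0+\theta\cdot X$. The class consists of these models for all large $n$ and all $\omega$.

Assumption 1 is clear. Under $\mathrm P^*$, let $X_0$ be uniform on $[-1,1]$ and independent of $X\sim\nu$. Integration by parts gives (1) with $Z$ constant, $a=1$, and $H=2(-1)^sX_1\partial_{x_0}^sq_\omega(X_0,X)$. This $H$ is bounded uniformly in $n$ and $\omega$. The event $\tau\le t$ implies $|X-\tilde X|\le t$ and $|X_0-\tilde X_0|\le Ct$, so (2) holds.

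The sensitivity is a function not depending on $\omega$, minus $\varepsilon\sum\omega_{jl}g_{jl}$, where
$$g_{jl}(y,\theta)=\int_{S_l}x_1\,\zeta\big(R(y-\theta\cdot x)-j\big)\,\nu(dx).$$
By the choice of $c_1$, we have $\int g_{jl}^2\,dy\ge cR^{-2\kappa-1}$ for all $\theta\in\Theta_0$.

Give the signs independent uniform priors. The data are $n$ copies of $(X_0,X)$. The perturbations have disjoint supports, so the likelihood factors and the signs are independent under the posterior.

Changing one sign moves the law of one observation by squared Hellinger distance at most $C\varepsilon^2R^{-1-\kappa}\le C/n$. Fix the other signs, and let $f_\pm$ be the two resulting densities of the data. The expected posterior variance of the remaining sign is
$$\int\frac{2f_+f_-}{f_++f_-}\ge\int\min(f_+,f_-)\ge\frac12\Big(\int\sqrt{f_+f_-}\Big)^2\ge\frac12\Big(1-\frac Cn\Big)^{2n}\ge c.$$
Withholding the other signs cannot decrease this expected variance. The Bayes risk is therefore at least
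$$c\,\varepsilon^2R^{1+\kappa}R^{-2\kappa-1}\ge cR^{-2s-\kappa}=cn^{-2\alpha/(2\alpha+1)}.$$

(b) Repeat the construction for $(X_0,X_2,\dots,X_d)$, with $\nu$ on $[1/(4d),1/(2d)]^{d-1}$ and with $\kappa-1$ in place of $\kappa$. Let $\Lambda$ be independent and uniform on $[1,2]$ under both laws, and set
$$L(\theta)=y+\Lambda\Big(\theta_1+X_0+\sum_{j\ge2}\theta_jX_j\Big).$$
Equation (1) holds with $H=2(-1)^s\Lambda^{1-s}\partial_{x_0}^sq_\omega$. The event $\tau\le t$ forces the two copies of $(\Lambda,X_0,X)$ to be within $Ct$, so (2) holds with exponent $\kappa$.

Now $-p_y'(\theta)$ is the density of $X_0+\sum_{j\ge2}\theta_jX_j$ at $-\theta_1$, and all perturbations of this density are supported in $[-1,1]$. The calculation in (a) applies with $-\theta_1$ in place of $y$ and without the factor $x_1$. It gives the lower bound $cn^{-(2s+\kappa-1)/(2s+\kappa)}$. ∎

**Remark 2.** No estimator attains the improved rate uniformly over models at every parameter value. Let $L=X_0+\theta\cdot X$, where $X$ is uniform on $[1,2]^d$ and independent of $X_0$. If $X_0$ has a compactly supported $\mathcal C^2$ density $q_0$, then Assumption 2 holds with $s=2$ and $\kappa=d$. Yet $p_y'(0)=-\tfrac32q_0(y)$. Estimation at $\theta=0$ is thus ordinary density estimation, with minimax rate $n^{-2/5}$.

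## 6. Selecting the Bandwidth

For some models, the bound (3) can be estimated from the distances between observations. Counting close pairs to measure dimension goes back to Grassberger and Procaccia (1983). Here it yields a bandwidth with negligible bias when $\kappa$ is unknown.

Consider terminating simulations with $s=0$ and $m\ge4$. Suppose that $\nabla L$ is of class $\mathcal C^m$ and that, almost surely for two independent paths,
$$\|\nabla L\|_m\le C,\qquad \|\nabla\Delta\|_m\le C\big(|\Delta(\theta)|+|\nabla\Delta(\theta)|\big)\quad\text{for all }\theta\in\Theta.\tag{11}$$
Affine models with bounded slopes satisfy (11). Fix $\theta^\circ\in\Theta$, and let $W=(L(\theta^\circ),\nabla L(\theta^\circ))$ and $\varrho=|W-\tilde W|$.

By (11) and the mean value theorem, the values of $|\Delta|+|\nabla\Delta|$ at any two points are comparable. They are also comparable to $\tau$, so $\tau(\theta)\asymp\varrho$. The basic case of Assumption 2 therefore holds if $\kappa<m-2$ and
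$$\Pr\{\varrho\le t\}\le Ct^{1+\kappa}\quad\text{for all }t>0.\tag{12}$$
With $e(\delta)=\mathrm E\psi_\delta(\varrho)$, Theorem 1 and (12) give
$$\int_{\Theta_0}\!\int_{\mathbb R}b_\delta^2\,dy\,d\theta\le Ce(\delta)\le C\delta^\kappa.\tag{13}$$

Draw two pilot samples $W_1,\dots,W_n$ and $\tilde W_1,\dots,\tilde W_n$, independent of each other and of the main sample. Compute
$$\hat e(\delta)=\frac1{n^2}\sum_{i,j}\min\{n,\psi_\delta(|W_i-\tilde W_j|)\}.$$
The candidate bandwidths are the powers of 2 in $[n^{-2/3},1/\log n]$. Let $\hat\delta$ be the largest candidate with $n\delta\,\hat e(\delta)\le1/\log n$, or the smallest candidate if none qualifies.

**Theorem 6.** *Suppose that (11) holds and that (12) holds for some $\kappa\in[1,m-2)$. Then*
$$(n\hat\delta)^{-1/2}=O_p\big(n^{-\kappa/(2\kappa+2)}(\log n)^{1/(2\kappa+2)}\big).$$
*If $T_n$ uses $\hat\delta$, then for every set $S$ of regular points with finite Lebesgue measure,*
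$$\int_S\sup_x|\Pr\{T_n\le x\}-\Phi(x)|\,dy\,d\theta\to0,$$
*where $\Phi$ is the standard normal distribution function.*

*Proof.* By Markov's inequality, a candidate $\delta$ fails to qualify with probability at most $Cn\delta^{1+\kappa}\log n$. Taking $\delta$ within a factor of 2 of $\eta(n\log n)^{-1/(1+\kappa)}$, with $\eta$ small, proves the first claim.

We next show that $\hat e(\delta)/e(\delta)\to1$ in probability along any deterministic sequence with $ne(\delta)\to\infty$. Write $e=e(\delta)$. Because $\kappa\ge1$,
$$0\le e-\mathrm E\hat e\le\mathrm E[\varrho^{-1}1_{\{\varrho<1/n\}}]\le C/n=o(e).$$

Let $u(x)=\mathrm E\min\{n,\psi_\delta(|x-W|)\}$. A ball of radius $t$ is covered by $C$ sets of diameter less than $t$, and each such set has probability at most $\Pr\{\varrho<t\}^{1/2}$. Since $\psi_\delta$ is continuous and strictly decreasing,
$$u(x)\le C\int_0^n\Pr\{\psi_\delta(\varrho)>v\}^{1/2}\,dv\le C\int_0^n\sqrt{e/v}\,dv\le C\sqrt{ne}.$$
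Also $\mathrm Eu(W)\le e$, and each summand of $\hat e$ has second moment at most $ne$. Summands with no common observation are independent, so
$$\operatorname{Var}(\hat e)\le\frac{2\,\mathrm E[u(W)^2]}n+\frac en\le Ce^2\big[(ne)^{-1/2}+(ne)^{-1}\big]=o(e^2).$$

Fix $\eta>0$, and let $\delta_*$ be the smallest candidate with $n\delta_*e(\delta_*)>\eta$, if one exists. Then $ne(\delta_*)\ge\eta\log n$. By (13), $\delta_*$ is not the smallest candidate when $n$ is large. If $n\hat\delta e(\hat\delta)>\eta$, then $\hat\delta\ge\delta_*$, and so $\hat\delta$ qualifies. Because $\delta\hat e(\delta)$ is nondecreasing, $\delta_*$ also qualifies, which gives
$$\hat e(\delta_*)/e(\delta_*)\le1/(\eta\log n).$$
The probability of this event tends to zero. Hence $n\hat\delta e(\hat\delta)\to0$ in probability.

By (13), $\sqrt{n\hat\delta}\,b_{\hat\delta}$ tends to zero in the product of Lebesgue measure on $S$ and probability. The limits (6) hold along every sequence of candidates, so they hold with $\hat\delta$ when we condition on the pilot samples. Every subsequence therefore has a further subsequence along which $T_n\Rightarrow N(0,1)$ almost everywhere on $S$. Bounded convergence completes the proof. ∎

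## 7. Examples

Unless stated otherwise, the rates below are the square roots of the bound (4).

### 7.1. Portfolio Losses and Chance Constraints

Let $L(\theta)=\theta\cdot X$, where $\theta$ lists $d\ge2$ positions. Suppose that the loss vector $X$ has a bounded joint density and $\mathrm E|X|^{2+\gamma}<\infty$. Its coordinates may be dependent, and the density need not be continuous. Lemma 1 gives $\kappa=d-1$.

The rate is $n^{-(d-1)/(2d)}$. It improves on $n^{-2/5}$ for $d\ge6$ and equals $n^{-0.475}$ for $d=20$. At any prescribed threshold, (5) gives $n^{-(d-2)/(2d-2)}$ for $d\ge3$.

Next let $L(\theta)$ be the maximum of finitely many affine functions of $\theta$, so that $p_y(\theta)$ is the probability of a joint linear constraint. Suppose that the full array of intercepts and slopes has a bounded density with bounded support. Let $Z$ consist of the differences between the other rows and the first. Under $\mathrm P^*$, let the first row and $Z$ be uniform on a large box. Lemma 1 gives $\kappa=d$, so the rate is $n^{-d/(2d+2)}$ despite the kinks.

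### 7.2. A Queue with Multistage Service

Consider a first-come, first-served GI/G/1 queue with interarrival times $I_i$ and service times $\theta\cdot X_i$. The vectors $X_i$ list the work in $d\ge2$ stages. They are i.i.d., nonnegative, bounded, and independent of the arrivals, and they have a bounded joint density. Let $\Theta$ lie in the positive orthant, with upper corner $\bar\theta$ satisfying $\mathrm E[\bar\theta\cdot X_1]<\mathrm EI_1$.

The stationary sojourn time is $L_0(\theta)=G_0(\theta)+\theta\cdot X_0$, where
$$G_0(\theta)=\max_{k\ge0}\sum_{i=1}^k(\theta\cdot X_{-i}-I_{-i}).$$
Let $N$ be the last $k$ for which the sum at $\bar\theta$ is nonnegative. Chernoff's bound shows that $N$ has an exponential tail. Only $k\le N$ can attain the maximum, so Assumption 1 holds with $\mathcal K=C(N+1)$ and $\gamma=2$. Lemma 1, with $Z$ the earlier inputs, gives $\kappa=d-1$.

For Assumption 3, compare this queue with one started empty at customer 1 and driven by the same later inputs. The second queue is independent of $(U_i)_{i\le0}$. If one of the customers $1,\dots,k$ has zero wait in the stationary queue at $\bar\theta$, the two queues agree from customer $k$ onward for all $\theta\in\Theta$. Thus $\beta(k)$ is at most twice the probability that this fails, which is exponentially small by Chernoff's bound. There are no ties, because each new service time has a density and is independent of the past.

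Theorem 4 gives the rate $n^{-(d-1)/(2d)}$ and, for $d\ge4$, the central limit theorem. When waiting times are unbounded, this output is not $\phi$-mixing, because a sufficiently large delay persists over any fixed lag. For a single service stage, our results give no improvement.

### 7.3. A Model with One Parameter

Let $d=1$, and suppose that Lemma 3 applies with $s=2$ and $r=2$. The rank condition says that the input gradients of $L$ and $D$ are linearly independent. Then $\alpha=5/2$, and the rate improves from $n^{-2/5}$ to $n^{-5/12}$.

## 8. Conclusions

Under a transversality condition with exponent $\kappa$, pathwise kernel estimators behave at almost every point as if the sensitivity had $\kappa/2$ additional derivatives. The resulting integrated rates are minimax for independent replications. Central limit theorems hold, at a logarithmic cost, for terminating simulations and for the steady-state simulations of §4. We do not know whether the exponent in Lemma 2 is best possible, and we have analyzed the bandwidth rule only for terminating simulations.

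## Appendix. Proofs for §2

**Lemma 4.** *Fix $\chi\in\mathcal C_c^\infty(\Theta)$ and $\eta\in\mathcal C_c^\infty(\mathbb R\setminus\{0\})$. If $f$ and $\nabla\Delta$ are of class $\mathcal C^m$ with finite norms, then for every $R>0$,*
$$\Big|\iint e^{iRu\Delta(\theta)}f(\theta)\chi(\theta)\eta(u)\,du\,d\theta\Big|\le C\|f\|_m\int_\Theta(1+R\tau(\theta))^{-m}\,d\theta,$$
*where $C$ does not depend on $f$, $\Delta$, or $R$.*

*Proof.* For $0\le l\le m$, integration by parts in $u$ gives
$$\Big|\int e^{iRu\Delta}u^{-l}\eta(u)\,du\Big|\le C(1+R|\Delta|)^{-m}.\tag{14}$$
Put $\lambda=R\|\nabla\Delta\|_m$. If $\lambda\le1$, then $R\tau\le1+R|\Delta|$, and (14) proves the claim.

Suppose that $\lambda>1$. Define
$$v=\frac{\nabla\Delta}{\|\nabla\Delta\|_m},\qquad Q=1+\lambda|v|^2,\qquad z=\sqrt{Q/\lambda}.$$
Then $|v|\le z\le\sqrt2$. For $|j|\le m$, we obtain in turn
$$|\partial^jv|\le Cz^{1-|j|},\qquad|\partial^jQ|\le CQz^{-|j|},\qquad|\partial^jQ^{-1}|\le CQ^{-1}z^{-|j|}.$$
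The operator $Q^{-1}(1-iu^{-1}v\cdot\nabla)$ fixes $e^{iRu\Delta}$. Its transpose sends an amplitude $F$ to $F/Q+iu^{-1}\nabla\cdot(vF/Q)$.

Suppose that $|\partial^jF|\le C\|f\|_mQ^{-k}z^{-|j|}$ for $|j|\le m-k$. By the product rule, $F/Q$ and $\nabla\cdot(vF/Q)$ satisfy the same bounds with $k+1$ in place of $k$. The amplitude $f\chi$ satisfies them with $k=0$.

After $m$ integrations by parts in $\theta$, the amplitude is therefore $\sum_{l=0}^mu^{-l}F_l(\theta)$, with $|F_l|\le C\|f\|_mQ^{-m}$. Now apply (14) and the inequality $Q(1+R|\Delta|)\ge1+R\tau$. ∎

**Proof of Theorem 1.** Let $\mu(\xi,\theta)$ denote the right side of (1). Because $a$ depends only on $(\theta,Z)$, Jensen's inequality gives
$$|\mu|^2\le\mathrm E^*\Big[\big|\mathrm E^*[He^{i\xi L}\mid Z]\big|^2\Big]=\mathrm E^*[H\cdot\tilde H\,e^{i\xi\Delta}].$$
Take $\chi,\eta\ge0$ with $\chi=1$ on $\Theta_0$ and $\eta(u)=1$ for $1\le|u|\le2$. Multiply by $\chi(\theta)\eta(\xi/R)$, integrate, and apply Lemma 4 with $f=H\cdot\tilde H$. Fubini's theorem applies because $\mathrm E^*[B\tilde B]<\infty$. We obtain
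$$\int_{\Theta_0}\int_{R\le|\xi|\le2R}|\mu|^2\,d\xi\,d\theta\le CR\int_\Theta\mathrm E^*[B\tilde B(1+R\tau)^{-m}]\,d\theta\le CR^{-\kappa},\tag{15}$$
where the last step uses (2) and $m>1+\kappa$.

The signed measure $\mathrm E[D1_{\{L\in\cdot\}}]$ has Fourier transform $(i\xi)^{-s}\mu$, which is also bounded by $\mathrm E\mathcal K$. By (15) and Plancherel's theorem, this measure has a density $g(\cdot,\theta)$ for almost every $\theta\in\Theta_0$, and $g\in L^2(\mathbb R\times\Theta_0)$.

By the Cauchy–Schwarz inequality, (15) also gives
$$\Big\|\int_{R\le|\xi|\le2R}|\mu|\,d\xi\Big\|_{L^2(\Theta_0)}\le CR^{(1-\kappa)/2}.\tag{16}$$
If $\kappa>1$, Fourier inversion then shows that $g$ can be taken continuous in $y$, with $\sup_y|g|\in L^2(\Theta_0)$.

We next show that $p_y'=-g$, which is the identity of Hong (2009) in an almost-everywhere form. Let $\varphi$ be smooth and nonincreasing, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Put $\varphi_\varepsilon(x)=\varphi((x-y)/\varepsilon)$. Fix $\theta_2,\dots,\theta_d$ outside a null set, and display only $\theta_1$. By Assumption 1, for all $t<t'$ in the range of $\theta_1$,
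$$\mathrm E\varphi_\varepsilon(L(t'))-\mathrm E\varphi_\varepsilon(L(t))=\int_t^{t'}\!\int\varphi_\varepsilon'(x)g(x,\theta_1)\,dx\,d\theta_1.$$
As $\varepsilon\downarrow0$, the inner integral tends to $-g(y,\theta_1)$ at Lebesgue points. It is dominated by a constant times the Hardy–Littlewood maximal function of $g$ in $y$, which belongs to $L^2(\mathbb R\times\Theta_0)$. Thus, for almost every $(y,\theta_2,\dots,\theta_d)$ and all $t<t'$,
$$p_y(t')-p_y(t)=-\int_t^{t'}g(y,\theta_1)\,d\theta_1.$$
It follows that $p_y'=-g$ almost everywhere. If $\kappa>1$, the same argument works for every $y$, with $\sup_y|g|$ as the dominating function.

Hence $b_\delta=g-K_\delta*g$, where $K_\delta=\delta^{-1}K(\cdot/\delta)$. By the moment conditions on $K$, the Fourier transform of $b_\delta$ is bounded in modulus by
$$C\delta^s\min\{1,\delta|\xi|\}^m\,|\mu(\xi,\theta)|.\tag{17}$$
Summing over all integer powers $R$ of 2, we have
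$$\sum_R\min\{1,\delta R\}^{2m}R(1+R\tau)^{-m}\le C\min\{\tau^{-1},\delta^{m-2}\tau^{1-m}\}=C\psi_\delta(\tau).$$
Together with (15), (17), and Plancherel's theorem, this proves the first inequality in (3). The second follows from (2), because the sum of $t^{1+\kappa}\psi_\delta(t)$ over powers $t$ of 2 is at most $C\delta^\kappa$ when $0<\kappa<m-2$.

If $\kappa>1$, then Fourier inversion, (16), and (17) give
$$\Big\|\sup_y|g-K_\delta*g|\Big\|_{L^2(\Theta_0)}\le C\delta^s\sum_R\min\{1,\delta R\}^mR^{(1-\kappa)/2}\le C\delta^{\alpha-1/2}.$$
This proves (b). ∎

In the proofs of Lemmas 1 and 3 we use the following consequence of symmetry and $2B\tilde B\le B^2+\tilde B^2$:
$$\mathrm E^*[B\tilde B1_{\{\tau\le t\}}]\le\mathrm E^*[B^21_{\{\tau\le t\}}].\tag{18}$$

**Proof of Lemma 1.** Take
$$a=\frac1{\sqrt2}\Big(\frac{\partial_{\theta_1}G}{\mathcal K_G},\,1\Big),\qquad H=\sqrt2\,\frac{d\mathrm P}{d\mathrm P^*}\,(\mathcal K_G,X_1),$$
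with the first entry of $a$ equal to zero where it is undefined. Then (1) holds, $H$ does not depend on $\theta$, and $\mathrm E^*B^2<\infty$. The term $G$ cancels from $\Delta$, so $\Delta$ is affine and $\tau\ge c|(X_0,X)-(\tilde X_0,\tilde X)|$. Conditioning on $Z$ and the first copy in (18) gives (2). ∎

**Proof of Lemma 2.** Use the basic case of Assumption 2. It suffices to consider $t\le1$. Fix $\varepsilon>0$. The event that $\|\nabla L\|_m$ or $\|\nabla\tilde L\|_m$ exceeds $t^{-\varepsilon}$ contributes $O(t^k)$ to (2) for every $k$.

Outside this event, $B\tilde B\le t^{-2\varepsilon}$, and $\tau\le t$ implies $|\Delta|\le t$ and $|\nabla\Delta|^2\le2t^{1-\varepsilon}$. By the density bound, the contribution is at most $Ct^{1+(1-\varepsilon)d/2-2\varepsilon}$. Choose $\varepsilon$ small. ∎

**Proof of Lemma 3.** Cover the support of $q$ by finitely many cubes of a fine grid. By compactness and uniform continuity, we may make the cubes and $\Theta$ so small that each cube has $r$ selected coordinates with the following property. If $x$ and $\tilde x$ lie in the cube and differ only in those coordinates, then
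$$|\Delta(\theta)|+|\nabla\Delta(\theta)|\ge c|x-\tilde x|\quad\text{for all }\theta\in\Theta.$$
Since $\|\nabla\Delta\|_m\le C|x-\tilde x|$, it follows that $\tau\ge c|x-\tilde x|$. If $s\ge1$, we also arrange that $|\nabla_x\ell|\ge c$ on the cubes.

Under $\mathrm P^*$, let $X$ be uniform on the union of the cubes, and let $V$ be the volume of this union. Let $Z$ record the cube and the unselected coordinates. Define $\mathcal Tf=-\nabla_x\cdot(f\nabla_x\ell/|\nabla_x\ell|^2)$. Integrating by parts $s$ times gives (1) with $a=1$ and $H=V\,\mathcal T^s(q\,\partial_{\theta_1}\ell)$.

Then $B\le C\sum_{|j|\le s}|\partial^jq(X)|$, so $\mathrm E^*B^2<\infty$. Given $X$, the probability that $|X-\tilde X|\le Ct$ is at most $Ct^r$. Inequality (18) now gives (2) with $\kappa=r-1$. ∎
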